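\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How many inner iterations guarantee convergence of\\ the inexact PAM method for Wasserstein barycenters?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inexact proximal alternating minimization (iPAM) method of Qian and Pan seeks a Wasserstein barycenter of $N$ discrete distributions with $m$ free support points. Each outer step runs a linearized ADMM on a strongly convex quadratic program. We study how many ADMM iterations per step guarantee that the iterates converge, for data in the unit ball, constant parameters and warm starts. For dual step length $\tau\le1$, we prove that $\min(N,m)^m$ iterations suffice up to a polynomial factor, and that polynomially many suffice when $N\le2$. Conversely, for every $\tau\in(0,\frac{1+\sqrt5}{2})$ and large $m$, we construct three distributions in $\R^8$ on which the weights oscillate forever, from an open set of starting points, whenever the inner iteration counts lie between a polynomial in $m$ and $1.754^m$. For $\tau\le1$ and $N\le2^m$ distributions of at most $2m$ points each, the worst-case threshold is $\min(N,m)^{(1+o(1))m}$ as $\min(N,m)\to\infty$. The oscillations have small amplitude, so the lower bounds concern convergence of the iterates and not the cost of reaching a fixed tolerance.
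\end{abstract}

\section{Introduction}

Color histograms, bags of words and many other descriptors in machine learning are finitely supported probability distributions. Clustering them under the $\ell_2$-Wasserstein distance, known as D2-clustering \cite{LW}, repeatedly calls for a barycenter. This is a distribution with a prescribed number $m$ of support points that minimizes the mean squared distance to $N$ given distributions. When both its weights and its points are unknown, the problem is nonconvex with polyhedral constraints.

For fixed points the problem is a large linear program, which is often solved by the alternating direction method of multipliers (ADMM); see, e.g., \cite{YLST}. For unknown points, Qian and Pan \cite{QP} proposed an inexact proximal alternating minimization (iPAM) method, in which this linear program becomes a strongly convex quadratic program (QP) and is treated by a linearized ADMM. Their convergence theorem assumes that every QP is solved to a relative error by an exactly feasible point. They bound the cost of this step by $O(\kappa nm\log m)$, where $n$ is the total number of data points and $\kappa$ is the number of ADMM iterations. However, ADMM iterates are in general feasible only in the limit, and no bound on $\kappa$ is given. The linear rate of the ADMM \cite{HSZ} involves an error bound constant that is not estimated in \cite{QP}. In the experiments of \cite{QP} the average of $\kappa$ lies roughly between $7$ and $130$, so one may hope to extend the convergence theorem to the two-loop method with a moderate inner budget.

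The main contribution of this paper is to determine how far such an extension can go. We consider data in the unit ball, constant parameters, and an ADMM that is restarted from its last iterate and multiplier. Below, ``poly'' is a polynomial in $m$, $n$, the proximal and penalty parameters and their reciprocals, and $K=\min(N,m)$.
\begin{itemize}
\item If the dual step length satisfies $\tau\le1$, then ${\rm poly}\cdot K^m$ inner iterations per step guarantee finite length and convergence to a critical point. For $N\le2$, polynomially many suffice. These bounds do not depend on the masses or on the dimension (Theorem \ref{upper}).
\item For $N\ge3$ and every step length allowed in \cite{QP}, there is an instance on which the method fails to converge, from an open set of starting points, under every schedule of budgets between poly and $1.754^m/{\rm poly}$. For each $\delta>0$ and large $K$, the same holds between ${\rm poly}\cdot K^{\delta m}$ and $K^{(1-\delta)m}/{\rm poly}$ (Theorem \ref{lower}).
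\end{itemize}
Thus the worst-case budget jumps from polynomial to exponential between two and three distributions, although every subproblem is a Euclidean projection. Moreover, the exponent in the upper bound is asymptotically exact (Corollary \ref{threshold}).

The closest earlier analysis is that of Zhang and Luo \cite{ZL20,ZL22}. They studied a single-loop smoothed augmented Lagrangian method for nonconvex problems with polyhedral constraints, and showed that its limit points are stationary if the smoothing step is small compared with the inverse square of a dual error bound constant. Our upper bound borrows their error bound and their use of the dual gap in a potential function. We add an explicit constant for barycenters and an example showing that its square is needed for iPAM. Finitely many dual steps per proximal step were analyzed for convex problems in \cite{LS}, and nonconvergence of the augmented Lagrangian method on a nonconvex example was shown in \cite{WYZ}. Lin et al.\ \cite{LHCCJ} proved that the barycenter constraint matrix is not totally unimodular for three or more distributions on at least three points, whereas two distributions give a flow problem. Our examples use a quantitative form of this difference, which for large $N$ rests on the ill-conditioned matrices of Alon and Vu \cite{AV}. We know of no earlier upper or lower bound on the inner budget of iPAM.

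Section \ref{prelim} collects the known results that we use, and Section \ref{method} states the model and the method. Section \ref{conv} proves the upper bound. Section \ref{div} constructs the examples.

\section{Notation and preliminaries}\label{prelim}

Norms are Euclidean, and $\one$ is a vector of ones. For a closed convex set $S$, we write $\Pi_S$, $\mathcal N_S$ and $\delta_S$ for its projection, normal cone and indicator function. The limiting subdifferential of $h$ is $\partial h$, and $u$ is a critical point of $h$ if $0\in\partial h(u)$. We put $[m]=\{1,\dots,m\}$. Three known results will be needed.

\begin{itemize}
\item[(P1)] (Hoffman \cite{Hof}.) For a polyhedron $\Phi$ and a linear map $A$, there is $C'$ such that $\dist(y,\Phi\cap A^{-1}r)\le C'\|Ay-r\|$ for all $y\in\Phi$ and $r\in A\Phi$.
\item[(P2)] (Kurdyka--\L ojasiewicz inequality \cite{BDL,BST}.) Let $h$ be proper, semialgebraic, continuous on its closed domain, and equal to $\bar h\in\R$ on a compact set $X$. Then there are $C'$ and $\vartheta\in[\frac12,1)$ such that $(h(u)-\bar h)_+^{\vartheta}\le C'\dist(0,\partial h(u))$ for all $u\in\operatorname{dom}h$ near $X$.
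\item[(P3)] (Alon and Vu \cite{AV}.) The largest absolute value of an entry of the inverse of a nonsingular $k\times k$ matrix with entries in $\{0,1\}$ is $k^{(1/2+o(1))k}$.
\end{itemize}

\section{Inexact PAM method with an inner budget}\label{method}

\subsection{The barycenter problem}

For $t\in[N]$, the $t$-th distribution has points $a^t_1,\dots,a^t_{n_t}$ in the closed unit ball of $\R^d$ and a positive probability vector $b^t$. Let $n=\sum_tn_t$. The unknowns are the points $x=(x_1,\dots,x_m)$ and the tuple $y=(Z,w)$, where $Z=(Z^1,\dots,Z^N)$ consists of the transport plans and $w$ is the weight vector. Let $\Delta$ be the unit simplex of $\R^m$, and put
\begin{gather*}
\Sigma_t=\{X\in\R_+^{m\times n_t}:X^\T\one=b^t\},\qquad S=\Sigma_1\times\dots\times\Sigma_N\times\Delta,\\
Ay=A_1Z+A_2w=(Z^t\one-w)_{t\in[N]},\qquad \Omega=S\cap\ker A.
\end{gather*}
With $F^t(x)_{ij}=\|x_i-a^t_j\|^2$ and $g(x)=(F^1(x)/N,\dots,F^N(x)/N,0)$, the problem is to minimize
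\[
\Psi(y,x)=f(y,x)+\delta_\Omega(y),\qquad f(y,x)=\ip{g(x)}{y}.
\]

\subsection{The two-loop method}

Fix $\alpha,\beta,\rho>0$ and $\tau\in(0,\frac{1+\sqrt5}2)$. The QP in the $k$-th step of iPAM minimizes $f(y,x^k)+\frac\alpha2\|y-y^k\|^2$ over $\Omega$. In other words, it projects $p^k=y^k-g(x^k)/\alpha$ onto $\Omega$. For a target $p=(p_Z,p_w)$, the linearized ADMM of \cite[Section 5.1]{QP}, with the linearization chosen there, is
\begin{equation}\label{admm}
\begin{aligned}
Z^t_{\nu+1}&=\Pi_{\Sigma_t}\Big(Z^t_\nu-\frac{\alpha(Z^t_\nu-p_Z^t)+(\lambda^t_\nu+\beta(Z^t_\nu\one-w_\nu))\one^\T}{\alpha+\beta n_t}\Big),\quad t\in[N],\\
w_{\nu+1}&=\Pi_\Delta\Big(\frac{\alpha p_w+\sum_t(\beta Z^t_{\nu+1}\one+\lambda^t_\nu)}{\alpha+\beta N}\Big),\\
\lambda_{\nu+1}&=\lambda_\nu+\tau\beta Ay_{\nu+1}.
\end{aligned}
\end{equation}

\begin{algo}[iPAM with budgets $\kappa_0,\kappa_1,\ldots\in\mathbb N$]\label{alg}
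Choose $(y^0,x^0,\lambda^0)$ with each $x_i^0$ in the unit ball. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Run $\kappa_k$ iterations of \eqref{admm} with $p=p^k$, starting from $(y^k,\lambda^k)$. Call the result $(y^{k+1},\lambda^{k+1})$.
\item Let $x^{k+1}$ minimize $f(y^{k+1},x)+\frac\rho2\|x-x^k\|^2$, that is,
\begin{equation}\label{xstep}
x_i^{k+1}=\frac{\rho Nx_i^k+2\sum_{t,j}Z^{t,k+1}_{ij}a^t_j}{\rho N+2\sum_{t,j}Z^{t,k+1}_{ij}},\qquad i\in[m].
\end{equation}
\end{enumerate}
\end{algo}

To keep track of polynomial factors, put
\[
\Theta=\max\{2,m,n,\alpha,\alpha^{-1},\beta,\beta^{-1},\rho,\rho^{-1}\}.
\]
We write $a\lesssim b$ if $a\le\Theta^{c'}b$ for an exponent $c'$ that depends only on $\tau$, and $\cO(b)$ for a quantity whose norm is $\lesssim b$. In particular, $a\gtrsim1$ means that $a$ is at least inverse polynomial.

\begin{remark}
(a) By \eqref{xstep}, every $x_i^k$ stays in the unit ball, so no assumption on level sets is needed. On such points $g$ is Lipschitz with constant $\lesssim1$. Also $\|A\|\lesssim1$.

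(b) In \cite{QP} the proximal parameters may decrease with $k$, and the implementation adapts $\beta$. Here all parameters are constant.
\end{remark}

\section{Convergence analysis of Algorithm \ref{alg}}\label{conv}

The Lagrangian $\frac\alpha2\|y-p\|^2+\ip\lambda{Ay}$ is minimized over $S$ at $Y_p(\lambda)=\Pi_S(p-A^\T\lambda/\alpha)$. Its minimum value $D_p(\lambda)$ is concave in $\lambda$ and has the Lipschitz gradient $AY_p(\lambda)$. Define the dual gap and the residual by
\[
G_p(\lambda)=\tfrac\alpha2\dist^2(p,\Omega)-D_p(\lambda)\ge0,\qquad R_p(y,\lambda)=\|y-Y_p(\lambda)\|^2+\|Ay\|^2.
\]
We drop $p$ when it is fixed. The first lemma involves no error bound constant, and it is used for both the upper and the lower bound. Its monotonicity step adapts familiar ADMM arguments \cite{FG,HY}.

\begin{lemma}\label{inner}
In \eqref{admm} and in the definitions above, let $\Sigma_1,\dots,\Sigma_N,\Delta$ be replaced by any closed convex sets $S_1,\dots,S_N,S_0$ whose product meets $\ker A$. Suppose that $\tau\le1$ or that $S_0$ is affine. Then there is $C\lesssim1$ such that, for all $\nu\ge1$,
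\[
G(\lambda_\nu)+\frac1C\Big(\nu R(y_\nu,\lambda_\nu)+\sum_{i=1}^\nu\|Ay_i\|^2\Big)\le G(\lambda_0)+CR(y_0,\lambda_0).
\]
\end{lemma}

\begin{proof}
A dot denotes a backward difference, as in $\dot y_\nu=y_\nu-y_{\nu-1}$. Put
\begin{gather*}
r_\nu=Ay_\nu,\qquad \pi_\nu=A_2\dot w_\nu,\qquad \mu_\nu=\lambda_\nu+(1-\tau)\beta r_\nu,\\
R_\nu=R(y_\nu,\lambda_\nu),\qquad h_\nu=\|\dot y_\nu\|^2+\|r_\nu\|^2.
\end{gather*}
Then $\dot\mu_{\nu+1}=\beta(\tau r_\nu+\dot r_{\nu+1})$. Let $\mathcal S$ be the positive semidefinite operator $(\mathcal SZ)^t=\beta(n_tZ^t-Z^t\one\one^\T)$. For $\nu\ge1$, the two projections in \eqref{admm} are equivalent to
\begin{equation}\label{opt}
\begin{aligned}
0&\in\mathcal N_{S_1\times\dots\times S_N}(Z_\nu)+\alpha(Z_\nu-p_Z)+A_1^\T(\mu_\nu-\beta\pi_\nu)+\mathcal S\dot Z_\nu,\\
0&\in\mathcal N_{S_0}(w_\nu)+\alpha(w_\nu-p_w)+A_2^\T\mu_\nu.
\end{aligned}
\end{equation}
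Thus $y_\nu=Y_{p'}(\mu_\nu)$ for some $p'=p+\cO(\|\dot y_\nu\|)$, and so
\begin{equation}\label{near}
\|y_\nu-Y(\mu_\nu)\|\lesssim\|\dot y_\nu\|,\qquad R_\nu\lesssim h_\nu\qquad(\nu\ge1).
\end{equation}
On the other hand, $(\hat Z,\hat w)=Y(\lambda_\nu)$ satisfies
\[
\hat Z^t=\Pi_{S_t}\Big(\hat Z^t-\frac{\alpha(\hat Z^t-p^t_Z)+\lambda_\nu^t\one^\T}{\alpha+\beta n_t}\Big),\qquad
\hat w=\Pi_{S_0}\Big(\frac{\alpha p_w+\sum_t(\beta\hat w+\lambda^t_\nu)}{\alpha+\beta N}\Big).
\]
Comparison with \eqref{admm} gives first $\|Z_{\nu+1}-\hat Z\|^2\lesssim R_\nu$ and then $\|w_{\nu+1}-\hat w\|^2\lesssim R_\nu$. Hence
\begin{equation}\label{next}
h_{\nu+1}\lesssim R_\nu\qquad(\nu\ge0).
\end{equation}

Next subtract \eqref{opt} at $\nu$ from \eqref{opt} at $\nu+1$, and take the inner product with $\dot y_{\nu+1}$. Since normal cones are monotone,
\[
\alpha\|\dot y_{\nu+1}\|^2+\beta\ip{\dot r_{\nu+1}}{\tau r_\nu+\dot r_{\nu+1}}-\beta\ip{\dot r_{\nu+1}-\pi_{\nu+1}}{\dot\pi_{\nu+1}}+\ip{\dot Z_{\nu+1}}{\mathcal S(\dot Z_{\nu+1}-\dot Z_\nu)}\le0.
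\]
With $E_\nu=\tau\beta\|r_\nu\|^2+\beta\|\pi_\nu\|^2+\ip{\dot Z_\nu}{\mathcal S\dot Z_\nu}$, this implies
\[
E_{\nu+1}+2\alpha\|\dot y_{\nu+1}\|^2+\beta\big[(2-\tau)\|\dot r_{\nu+1}\|^2-2\ip{\dot r_{\nu+1}}{\dot\pi_{\nu+1}}+\|\dot\pi_{\nu+1}\|^2\big]\le E_\nu.
\]
If $\tau\le1$, the bracket is nonnegative. Otherwise $S_0$ is affine. For $\nu\ge2$, the second difference of the second line of \eqref{opt} then gives $\ip{\dot\pi_{\nu+1}}{\dot r_{\nu+1}+(\tau-1)\dot r_\nu}\le0$. So the bracket is at least $(2-\tau)\|\dot r_{\nu+1}\|^2-(\tau-1)^2\|\dot r_\nu\|^2$, where $(\tau-1)^2\le2-\tau$. In this case we add $\beta(2-\tau)\|\dot r_\nu\|^2$ to the definition of $E_\nu$. In both cases,
\[
E_{\nu+1}+2\alpha\|\dot y_{\nu+1}\|^2\le E_\nu,\qquad \tau\beta\|r_\nu\|^2\le E_\nu\lesssim h_\nu\qquad(\nu\ge2).
\]
Together with \eqref{near} and \eqref{next}, this yields
\begin{equation}\label{mono}
R_\nu\lesssim h_\nu\lesssim h_i\lesssim R_0\quad(1\le i\le\nu),\qquad \sum_{i\ge1}\|\dot y_i\|^2\lesssim R_0.
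\end{equation}

Finally, the concavity of $D$ and \eqref{near} give
\[
D(\mu_i)-D(\mu_{i-1})\ge\beta\ip{r_i+\cO(\|\dot y_i\|)}{r_i+(\tau-1)r_{i-1}}.
\]
Sum over $i$, and use $|\tau-1|<1$, Young's inequality and \eqref{mono}. We obtain
\[
D(\mu_\nu)-D(\mu_0)\ge\frac\beta2(1-|\tau-1|)\sum_{i=1}^\nu\|r_i\|^2-\cO(R_0).
\]
Here $\mu$ may be replaced by $\lambda$, because $\|\nabla D(\lambda_i)\|^2$ and $\|\mu_i-\lambda_i\|^2$ are $\lesssim R_i\lesssim R_0$. The left side is then $G(\lambda_0)-G(\lambda_\nu)$. By \eqref{mono}, $\nu R_\nu\lesssim\sum_{i=1}^\nu h_i\lesssim\sum_{i=1}^\nu\|r_i\|^2+R_0$, which completes the proof.
\end{proof}

We return to the original set $S$ and define
\[
H=1\quad\text{if }N\le2,\qquad H=\min(N,m)^{m/2}\quad\text{if }N\ge3.
\]
The next lemma is the dual error bound of \cite{ZL22} with an explicit constant. The second half of its proof follows their homotopy argument.

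\begin{lemma}\label{eb}
For all $p$ and $\lambda$, we have $\|Y_p(\lambda)-\Pi_\Omega(p)\|\lesssim H\|AY_p(\lambda)\|$.
\end{lemma}

\begin{proof}
Let $L$ be the direction space of a face of $S$. We first show that each $r\in AL$ has a preimage in $L$ of norm $\lesssim H\|r\|$.

The space $L$ consists of the pairs $(X,\omega)$ with prescribed supports for which $\omega$ and all columns of all $X^t$ sum to zero. The support prescribed for $X^t$ is a bipartite graph, and its components induce a partition $\mathcal P_t$ of $[m]$. A vector has the form $X^t\one$ if and only if it sums to zero on every block of $\mathcal P_t$. In that case, routing along a spanning forest gives an $X^t$ whose entries are bounded by the $\ell_1$-norm of the vector. So it suffices to find a small $\omega$, with the prescribed support, that solves the consistent system
\[
\sum_{i\in J}\omega_i=-\sum_{i\in J}r^t_i\qquad(t\in[N],\ J\in\mathcal P_t).
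\]
These equations force $\one^\T\omega=0$, since $\one^\T r^t=0$. Their matrix has entries in $\{0,1\}$, at most $m$ columns, and $N$ ones in each column. Its minors are at most $H$ in absolute value, by Hadamard's inequality if $N\ge3$ and by total unimodularity of bipartite incidence matrices if $N\le2$. Cramer's rule for a largest nonsingular submatrix gives $\|\omega\|\lesssim H\|r\|$.

Now let $r=AY_p(\lambda)$. For $s\in[0,1]$, let $y(s)$ be the projection of $p$ onto the nonempty set $S\cap A^{-1}(sr)$. Then $y(0)=\Pi_\Omega(p)$ and $y(1)=Y_p(\lambda)$, and $y(\cdot)$ is continuous by (P1). Suppose that $y(s)$ and $y(s')$ lie in the relative interior of the same face, with direction space $L$. Then $y(s)-p$ and $y(s')-p$ are orthogonal to $L\cap\ker A$. Hence $y(s)-y(s')$ is the least-norm preimage of $(s-s')r$ in $L$, and
\begin{equation}\label{lip}
\|y(s)-y(s')\|\lesssim H|s-s'|\|r\|.
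\end{equation}
Start from $s=0$. While $s<1$, some face occurs at parameters decreasing strictly to $s$, and we move to the supremum of the parameters at which it occurs. By continuity, \eqref{lip} holds for this move. No face is used twice, so we reach $1$ after finitely many moves. Summing \eqref{lip} proves the lemma.
\end{proof}

We compare the iterates with the exact solutions $\hat y^k=\Pi_\Omega(p^{k-1})$ of the subproblems. Put
\begin{gather*}
f_k=f(\hat y^k,x^k),\qquad G_k=G_{p^{k-1}}(\lambda^k),\qquad e_k=H^2R_{p^{k-1}}(y^k,\lambda^k),\\
T_k^2=\|\hat y^k-\hat y^{k-1}\|^2+\|x^k-x^{k-1}\|^2+e_k+e_{k-1}\qquad(k\ge2).
\end{gather*}
By Lemma \ref{eb},
\begin{equation}\label{shadow}
\|y^k-\hat y^k\|^2+\|Y_{p^{k-1}}(\lambda^k)-\hat y^k\|^2\lesssim e_k,\qquad \|y^k-y^{k-1}\|+\|p^k-p^{k-1}\|\lesssim T_k.
\end{equation}

\begin{lemma}\label{descent}
Let $\tau\le1$. There are positive $C,C_2,C_3\lesssim1$ such that, if $\kappa_k\ge2CC_3H^2$ for all $k$, then $V_k=C_2f_k+G_k+CT_k^2+C_3e_k$ satisfies $V_{k+1}+T_{k+1}^2\le V_k$ for $k\ge2$.
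\end{lemma}

\begin{proof}
The gradient of $p\mapsto G_p(\lambda)$ is $\alpha(Y_p(\lambda)-\Pi_\Omega(p))$, which is $2\alpha$-Lipschitz. So \eqref{shadow} gives $G_{p^k}(\lambda^k)\le G_k+\cO(T_k^2)$ and $R_{p^k}(y^k,\lambda^k)\lesssim T_k^2$. By Lemma \ref{inner}, for some $C\lesssim1$,
\begin{equation}\label{I}
G_{k+1}+\frac{\kappa_k}{CH^2}\,e_{k+1}\le G_k+CT_k^2.
\end{equation}
The variational inequality for $\hat y^{k+1}$, tested at $\hat y^k$, and the definition of $x^{k+1}$ give
\begin{align*}
f(\hat y^{k+1},x^k)-f_k&\le-\alpha\|\hat y^{k+1}-\hat y^k\|^2+\alpha\|y^k-\hat y^k\|\,\|\hat y^{k+1}-\hat y^k\|,\\
f_{k+1}-f(\hat y^{k+1},x^k)&\le-\tfrac\rho2\|x^{k+1}-x^k\|^2+\|g(x^{k+1})-g(x^k)\|\,\|y^{k+1}-\hat y^{k+1}\|.
\end{align*}
Add these, and use Young's inequality and \eqref{shadow}. For suitable $C_2,C_3\lesssim1$ we get
\[
C_2f_{k+1}+(C+1)T_{k+1}^2\le C_2f_k+C_3(e_k+e_{k+1}).
\]
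Adding \eqref{I} proves the claim.
\end{proof}

\begin{theorem}\label{upper}
Let $0<\tau\le1$. There is $c$, depending only on $\tau$, with the following property. If $\kappa_k\ge\Theta^cH^2$ for all $k$, then the sequence $(y^k,x^k)$ of Algorithm \ref{alg} has finite length and converges to a critical point of $\Psi$.
\end{theorem}

\begin{proof}
Choose $c$ so that Lemma \ref{descent} applies. Then $V_k$ decreases to some $V_\infty\ge0$, and $T_k\to0$. In this proof $C'$ denotes constants that may depend on the instance and on the run, but not on $k$.

We first show that $G_k\le C'e_k$ for large $k$. Let $y=Y_{p^{k-1}}(\lambda^k)$, so that $\|Ay\|^2\lesssim e_k\to0$. Since $S$ has finitely many faces, all compact, the face $\Phi$ containing $y$ in its relative interior meets $\ker A$ when $k$ is large. By (P1), some $y'\in\Phi\cap\ker A$ has $\|y'-y\|\le C'\|Ay\|$. The gradient of the Lagrangian at $y$ is orthogonal to $y'-y$, so
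\[
\tfrac\alpha2\|y'-p^{k-1}\|^2=D_{p^{k-1}}(\lambda^k)+\tfrac\alpha2\|y'-y\|^2.
\]
This gives $G_k\le C'e_k$. Consequently $0\le V_k-C_2f_k\le C'T_k^2$, and $f_k\to f_\infty:=V_\infty/C_2$.

The vector $\big(g(x^k)-g(x^{k-1})+\alpha(y^{k-1}-\hat y^k),\,\nabla_xf(\hat y^k,x^k)\big)$ belongs to $\partial\Psi(\hat y^k,x^k)$. Its norm is $\lesssim T_k$, because $\nabla_xf(y^k,x^k)=\rho(x^{k-1}-x^k)$. Apply (P2) to the cluster set of $(\hat y^k,x^k)$. For large $k$ we get $(f_k-f_\infty)_+^\vartheta\le C'T_k$, and hence $W_k:=V_k-V_\infty$ satisfies $W_k^\vartheta\le C'T_k$. By concavity,
\[
T_{k+1}^2\le W_k-W_{k+1}\le C'T_k\big(W_k^{1-\vartheta}-W_{k+1}^{1-\vartheta}\big).
\]
Therefore $2T_{k+1}\le T_k+C'(W_k^{1-\vartheta}-W_{k+1}^{1-\vartheta})$, and $\sum_kT_k<\infty$. By \eqref{shadow}, $(y^k,x^k)$ has finite length and the same limit as $(\hat y^k,x^k)$. The limit is critical because the subgradients above tend to zero.
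\end{proof}

\section{Examples of nonconvergence}\label{div}

We build a face of $S$ with one direction in which the constraint $Ay=0$ is almost unaffected. The support points follow any mass that moves in this direction, which makes further motion profitable. The multiplier opposes the motion, but it reacts slowly and always overshoots. The result is a relaxation oscillation of van der Pol type.

\subsection{The instance}\label{instance}

Call a $\{0,1\}$-matrix \emph{$N$-colorable} if its rows can be given colors in $[N]$ so that rows of the same color have disjoint supports. Let $m\ge3$, and let $B$ be a nonsingular $N$-colorable matrix of order $m-1$. Denote its two smallest singular values by $s_1\le s_2$. For $t\in[N]$, let $\mathcal P_t$ be the partition of $[m]$ into the supports of the rows of color $t$ and one remaining block, which contains $m$. Write $J_t(i)$ for the block of $\mathcal P_t$ that contains $i$.

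Put $\varsigma=1/(50m^8)$. Choose unit vectors $o_1,\dots,o_m$ and, for each block $J$, a vector $a_J$ with $\|a_J\|\le\frac12$, such that
\begin{equation}\label{geom}
\begin{gathered}
\|o_i-o_j\|^2\ge\varsigma\quad\text{for }i\ne j,\\
\|o_i-a_J\|^2\text{ is constant for }i\in J\text{ and larger by at least $\varsigma$ for }i\notin J.
\end{gathered}
\end{equation}
In $\R^m$ one can take the standard basis and $a_J=\frac1{2m}\sum_{i\in J}o_i$. If all blocks have at most four elements, one can instead use the trigonometric moment curve in $\R^8$ \cite{Gale}. Let $o(\phi)=\frac12(\cos j\phi,\sin j\phi)_{j=1}^4$ and $o_i=o(2\pi i/m)$, and define $a_J$ by
\[
\ip{a_J}{o(\phi)}=\text{const}-\frac1{100}\prod_{i\in J}\big(1-\cos(\phi-2\pi i/m)\big).
\]
The product lies in $[0,16]$, so $\|a_J\|\le\frac12$ by Parseval's identity. Property \eqref{geom} follows from $1-\cos(2\pi/m)\ge8/m^2$.

For $0<\varepsilon\le\frac1{2m}$, let the $t$-th distribution put mass $\frac1m-\varepsilon$ at each $o_i$ and mass $\varepsilon|J|$ at $a_J$ for each $J\in\mathcal P_t$. We call this instance $\mathcal I(B,\varepsilon)$. It has $n_t\le2m$, and $\Theta$ does not depend on $\varepsilon$.

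In row $i$ of $Z^t$, call the entries in the columns of $o_i$ and $a_{J_t(i)}$ \emph{permitted}. Let $S'$ be the set of $(Z,w)$ such that $\one^\T w=1$ and each $Z^t\in\Sigma_t$ is supported on permitted entries. For $y\in S'$, the two permitted entries in row $i$ of $Z^t$ have the form $\frac1m-\varepsilon$ and $\varepsilon(1+z^t_i)$, and $w=\frac1m\one+\varepsilon z^0$. In these coordinates $S'=y^*+\varepsilon Q$, where $Ay^*=0$ and
\begin{gather*}
L=\Big\{z=(z^1,\dots,z^N,z^0):\ \one^\T z^0=0,\ \sum_{i\in J}z^t_i=0\ \ (t\in[N],\,J\in\mathcal P_t)\Big\},\\
Q=\{z\in L:z^t_i\ge-1\ \ (t\in[N],\,i\in[m])\},\qquad Az=(z^t-z^0)_{t\in[N]}.
\end{gather*}
The set $Q$ contains the unit ball of $L$. Every $z\in Q$ satisfies
\begin{equation}\label{Qbound}
|z^t_i|\le m\quad(t\in[N]),\qquad \|z\|\lesssim1+\|Az\|.
\end{equation}
Let $P$ be the orthogonal projection onto $L$, and let $\sigma_1\le\sigma_2$ be the two smallest singular values of $A|_L$.

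\begin{lemma}\label{sing}
We have $s_1\lesssim\sigma_1\lesssim s_1$ and $s_2\lesssim\sigma_2$.
\end{lemma}

\begin{proof}
For $z\in L$, let $\bar z$ consist of the first $m-1$ entries of $z^0$. Then $\|z\|\lesssim\|\bar z\|+\|Az\|$. Also $\|B\bar z\|\lesssim\|Az\|$, because each $z^t$ has zero block sums. Since $s_1\le s_2\le m$, we get $s_1\|z\|\lesssim\|Az\|$ on $L$. In the same way, $s_2\|z\|\lesssim\|Az\|$ on the hyperplane where $\bar z$ is orthogonal to a right singular vector of $B$ for $s_1$. The minimax principle gives the two lower bounds.

Conversely, let $\bar z$ be this unit singular vector, and extend it to $z^0$ with zero sum. All block sums of $z^0$ are $\cO(s_1)$. Define $z^t$ by subtracting from $z^0$ its means over the blocks of $\mathcal P_t$. Then $z\in L$, $\|z\|\ge1$ and $\|Az\|\lesssim s_1$.
\end{proof}

\subsection{A recursion in three variables}

Algorithm \ref{alg} will be reduced to the following recursion.

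\begin{lemma}\label{osc}
Let $I$ be a closed interval with $[-1,1]\subseteq I\subseteq[1-M,M-1]$. Let $\chi>0$, $\theta\in(0,1)$ and $\Gamma\ge\chi M+1$, and suppose that $M,\Gamma,\chi^{-1},(1-\theta)^{-1}\lesssim1$. Put
\[
U=[\tfrac12,M]\times[\tfrac\chi4,\Gamma]\times[-\Gamma-3,\tfrac\chi{16}].
\]
There is $\delta_0\gtrsim1$ with the following property. Let $(\zeta_k,\gamma_k,\ell_k)$ be a finite or infinite sequence that starts in $U$ and satisfies, for some $h_k\in(0,\delta_0]$,
\begin{equation}\label{rec}
\begin{aligned}
|\zeta_{k+1}-\Pi_I(\zeta_k+(\gamma_k-\ell_k)/\alpha)|&\le\delta_0,\\
|\gamma_{k+1}-\theta\gamma_k-(1-\theta)\chi\zeta_{k+1}|&\le\delta_0,\\
|\ell_{k+1}-\ell_k-h_k\zeta_{k+1}|&\le h_k\delta_0.
\end{aligned}
\end{equation}
Then $|\ell_k|\le\Gamma+3$ throughout. If the sequence is infinite and $\inf_kh_k>0$, it visits both $U$ and $-U$ infinitely often.
\end{lemma}

\begin{proof}
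Each of the finitely many smallness conditions used below is met by an inverse polynomial $\delta_0$. By induction, $|\zeta_k|\le M$, $|\gamma_k|\le\Gamma$ and $|\ell_{k+1}-\ell_k|\le(M+1)\delta_0$. Changing all signs replaces $I$ by $-I$, so it suffices to follow the sequence from $U$ to $-U$.

Let $j$ be the first index with $\zeta_j\le\frac1{32}$, and put $j=\infty$ if there is none. For $k+1<j$ we have $\ell_{k+1}\ge\ell_k+h_k/64$. If also $\ell_k\ge\Gamma+1$, then $\zeta_{k+1}\le\zeta_k-\frac1{2\alpha}$. Such indices are consecutive, so there are at most $2\alpha M$ of them. Hence $-\Gamma-3\le\ell_k\le\Gamma+2$ for $k<j$. In particular, $j$ is finite if the sequence is infinite and $\inf_kh_k>0$.

Suppose that $j$ is finite. When $\ell_k\le\chi/8$, the inequalities $\zeta\ge\frac12$ and $\gamma\ge\chi/4$ pass from $k$ to $k+1$. So some $\ell_k$ with $k<j$ exceeds $\chi/8$, and by monotonicity $\ell_{j-1}>\chi/8$. Moreover, $\zeta_j\le\frac1{32}<\zeta_{j-1}$ forces $\gamma_{j-1}\le\ell_{j-1}+\alpha\delta_0$. Put
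\[
\omega=\frac{(1-\theta)\chi}{64},\qquad j_1=\Big\lceil\frac{2\alpha}\omega\Big\rceil,\qquad j_2=\Big\lceil\frac{\log(12\Gamma/\chi+4)}{1-\theta}\Big\rceil.
\]
Since $j_1+j_2\lesssim1$, a small $\delta_0$ ensures that $\chi/16\le\ell_k\le\Gamma+3$ for $j-1\le k\le j+j_1+j_2$.

For $k\ge j$ in this range, we claim that $\zeta_k\le\frac1{32}$ and $\gamma_k\le\ell_k-\omega$. Indeed, if $\zeta_k\le\frac1{32}$ and $\gamma_{k-1}\le\ell_{k-1}+\alpha\delta_0$, then
\[
\gamma_k\le\ell_{k-1}-(1-\theta)\big(\tfrac\chi{16}-\tfrac\chi{32}\big)+(\alpha+1)\delta_0\le\ell_k-\omega.
\]
This in turn gives $\zeta_{k+1}\le\max\{-\frac12,\zeta_k-\frac\omega{2\alpha}\}$, and the claim follows by induction. It also follows that $\zeta_k\le-\frac12$ from $k=j+j_1$ on. From then on $\gamma_{k+1}+\chi/3\le\theta(\gamma_k+\chi/3)$, so $\gamma_k\le-\chi/4$ at $k=j+j_1+j_2$. At this index the sequence is in $-U$.
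\end{proof}

\subsection{Reduction of Algorithm \ref{alg} to the recursion}

Let $c$ be a large exponent, and consider $\varepsilon$ and budgets with
\begin{equation}\label{window}
0<\varepsilon\le\Theta^{-c}s_1,\qquad \Theta^cs_2^{-2}\le\kappa_k\le\Theta^{-c}s_1^{-2}\quad\text{for all }k.
\end{equation}
Put $\eta=\Theta^{-c/4}$. By Lemma \ref{sing} and $\kappa_k\ge1$,
\begin{equation}\label{small}
(\sigma_2^2\kappa_k)^{-1/4}+\sigma_1^2\kappa_k+\sigma_1+\varepsilon/\sigma_1+\varepsilon\lesssim\eta.
\end{equation}
No implied exponent below depends on $c$. We choose $c$ last, so that each term $\cO(\eta)$ is smaller than any inverse polynomial bound that we need.

Let $v\in L$ be a unit vector with $PA^\T Av=\sigma_1^2v$. Since $\|Av\|=\sigma_1$ is small, we have $\|v^0\|\ge1/(2\sqrt{N+1})$ and $\|v^1\|\gtrsim1$. Write $z\in L$ as $z=\ip vz\,v+z_\perp$. By the definition of $\sigma_2$ and by \eqref{Qbound},
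\begin{equation}\label{perp}
\|z_\perp\|\le\|Az\|/\sigma_2,\qquad\text{and}\qquad|\ip vz|\lesssim1\ \text{ if $z\in Q$ and $\|z_\perp\|\le1$}.
\end{equation}
In particular, $I=\{\zeta\in\R:\zeta v\in Q\}$ satisfies the assumption of Lemma \ref{osc} with some $M\lesssim1$. Let $u_i=\frac1N\sum_ta_{J_t(i)}-o_i$, so that $\frac12\le\|u_i\|\le\frac32$. Define
\[
\theta=\frac{\rho}{\rho+2/m},\qquad\chi=2m\sum_i(v_i^0)^2\|u_i\|^2,\qquad\gamma_*=2m\sum_iv_i^0\|u_i\|^2.
\]
Choose the sign of $v$ so that $\gamma_*\ge0$, and put $\Gamma=\chi M+\gamma_*+1$. These numbers also satisfy the assumptions of Lemma \ref{osc}. The three variables are
\[
\zeta(y)=\frac{\ip v{y-y^*}}\varepsilon,\qquad\gamma(x)=\frac2\varepsilon\sum_iv_i^0\ip{x_i-o_i}{u_i}-\gamma_*,\qquad\ell(\lambda)=\frac{\ip{Av}\lambda}\varepsilon-\gamma_*,
\]
and $\zeta_k,\gamma_k,\ell_k$ denote their values at $(y^k,x^k,\lambda^k)$. For a number $C_1$ with $1\le C_1\lesssim1$, to be fixed in the next proof, call $(y,x,\lambda)$ \emph{good} if
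\[
y\in S',\quad\|Ay\|<\varepsilon,\quad\max_i\|x_i-o_i\|<4m^2\varepsilon,\quad\|PA^\T\lambda\|<C_1\varepsilon,\quad\dist(\lambda,AL)<\varepsilon.
\]

\begin{lemma}\label{step}
Suppose that \eqref{window} holds with $c$ large, that $(y^k,x^k,\lambda^k)$ is good, and that $|\ell_k|\le\Gamma+3$. Then $(y^{k+1},x^{k+1},\lambda^{k+1})$ is good, and
\begin{equation}\label{line}
y^{k+1}=y^*+\varepsilon\zeta_{k+1}v+\cO(\varepsilon\eta).
\end{equation}
Moreover, \eqref{rec} holds with $h_k=\tau\beta\sigma_1^2\kappa_k\lesssim\eta$ and with $\cO(\eta)$ in place of $\delta_0$.
\end{lemma}

\begin{proof}
We first run the inner loop with $S'$ in place of $S$, and define $Y,G,R$ accordingly. Lemma \ref{inner} then applies for every $\tau$, because the last factor of $S'$ is affine. Step 4 shows that this replacement does not change the iterates. Write $p=p^k$ and $\kappa=\kappa_k$.

\smallskip\noindent\emph{Step 1: the residuals.}
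By \eqref{geom}, $Pg(o)=0$, where $o=(o_1,\dots,o_m)$. Expand the squared distances at $o$ and use $\|v^t-v^0\|\le\sigma_1$. This gives
\begin{equation}\label{grad}
\|Pg(x^k)\|\lesssim\varepsilon,\qquad\ip{g(x^k)}v/\varepsilon=-\gamma_k-\gamma_*+\cO(\eta).
\end{equation}
By \eqref{Qbound}, $\|y^k-y^*\|\lesssim\varepsilon$. So the gradient $\alpha(y^*-p)+A^\T\lambda^k$ of the Lagrangian at $y^*$ has an $L$-component of norm $\lesssim\varepsilon$. It follows that $\|Y(\lambda^k)-y^*\|\lesssim\varepsilon$ and $R(y^k,\lambda^k)\lesssim\varepsilon^2$. Since $y^*$ is feasible, convexity of the Lagrangian also gives $G(\lambda^k)\lesssim\varepsilon^2$. By Lemma \ref{inner},
\begin{equation}\label{res}
\nu R(y_\nu,\lambda_\nu)+\sum_{i=1}^\nu\|Ay_i\|^2\lesssim\varepsilon^2\qquad(1\le\nu\le\kappa).
\end{equation}
Hence $\|y_\nu-y^*\|\lesssim\varepsilon$ by \eqref{Qbound}, and $|\zeta(y_\nu)|\lesssim1$. The multiplier update and \eqref{small} now give
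\begin{equation}\label{ell}
\ell(\lambda_\nu)=\ell_k+\tau\beta\sigma_1^2\sum_{i=1}^\nu\zeta(y_i)=\ell_k+\cO(\eta).
\end{equation}

\smallskip\noindent\emph{Step 2: the position along $v$.}
Fix $\nu\in[\kappa]$, and put $\omega_\nu=(\sigma_2^2\nu)^{-1/4}$. Write $Y(\lambda_\nu)=y^*+\varepsilon(\zeta'v+z_\perp)$. By \eqref{perp}, \eqref{res} and $\sigma_2\lesssim1$,
\begin{equation}\label{close}
\|z_\perp\|+\|y_\nu-Y(\lambda_\nu)\|/\varepsilon+\|Ay_\nu\|/\varepsilon\lesssim\omega_\nu^2.
\end{equation}
Assume for the moment that $\|z_\perp\|\le\frac12$ and $\omega_\nu\le1$. Both hold for $\nu=\kappa$. Let $\varphi=P(\alpha(Y(\lambda_\nu)-p)+A^\T\lambda_\nu)/\varepsilon$. The definition of $Y$ means that
\begin{equation}\label{vi}
\ip\varphi{z'-\zeta'v-z_\perp}\ge0\qquad\text{for all }z'\in Q.
\end{equation}
By \eqref{grad} and \eqref{ell}, $\ip\varphi v=\alpha(\zeta'-\xi)$ for some $\xi=\zeta_k+(\gamma_k-\ell_k)/\alpha+\cO(\eta)$.

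If $\varphi\ne0$, take $z'=-\varphi/\|\varphi\|$ in \eqref{vi}. This gives $\|\varphi\|\le2\alpha|\zeta'||\zeta'-\xi|$. Once the term $\cO(\eta)$ in $\xi$ is at most $1$, both $\xi$ and, by \eqref{perp}, $\zeta'$ have polynomial bounds that do not involve $C_1$. So do $\|y^k-y^*\|/\varepsilon$ and $\|Pg(x^k)\|/\varepsilon$. Therefore $\|\varphi\|$ and
\[
\|PA^\T\lambda_\nu\|/\varepsilon\le\|\varphi\|+\alpha\|Y(\lambda_\nu)-y^k\|/\varepsilon+\|Pg(x^k)\|/\varepsilon
\]
have polynomial bounds that do not involve $C_1$. We fix $C_1$ above the latter bound, before choosing $c$. Then $\|PA^\T\lambda^{k+1}\|<C_1\varepsilon$.

Next let $\zeta''=\Pi_I(\xi)$. Taking $z'=\zeta''v$ in \eqref{vi} gives $(\xi-\zeta')(\zeta''-\zeta')\lesssim\|z_\perp\|$. The convex set $Q$ contains $\zeta'v+z_\perp$ and the unit ball of $L$, so $\zeta'/(1+\|z_\perp\|)\in I$. Testing the projection $\zeta''$ at this point gives $(\zeta''-\xi)(\zeta''-\zeta')\lesssim\|z_\perp\|$. The sum of these two inequalities is $(\zeta''-\zeta')^2\lesssim\|z_\perp\|$. With \eqref{close}, we obtain
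\begin{equation}\label{pos}
\zeta(y_\nu)=\Pi_I\big(\zeta_k+(\gamma_k-\ell_k)/\alpha\big)+\cO(\omega_\nu+\eta).
\end{equation}
If our temporary assumption fails, then $\omega_\nu\gtrsim1$ and \eqref{pos} is trivial. So \eqref{pos} holds for all $\nu\in[\kappa]$.

Since $\omega_\kappa\lesssim\eta$, the case $\nu=\kappa$ of \eqref{pos} and \eqref{close} gives the first line of \eqref{rec}, formula \eqref{line}, and $\|Ay^{k+1}\|<\varepsilon$. Since $\frac1\kappa\sum_{\nu\le\kappa}\omega_\nu\le\frac43\omega_\kappa$, substituting \eqref{pos} into \eqref{ell} gives the third line of \eqref{rec}. All increments of $\lambda$ lie in $AL$, so $\dist(\lambda,AL)$ does not change.

\smallskip\noindent\emph{Step 3: the support points.}
Write $y^{k+1}=y^*+\varepsilon z$. Formula \eqref{xstep} becomes
\[
x_i^{k+1}-o_i=\frac{\rho(x_i^k-o_i)+\frac{2\varepsilon}N\sum_t(1+z_i^t)(a_{J_t(i)}-o_i)}{\rho+\frac2m+\frac{2\varepsilon}N\sum_tz_i^t}.
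\]
As $0\le1+z_i^t\le m$ and $\varepsilon\le\frac1{2m}$, this is a convex combination of $x_i^k-o_i$ and a vector of norm at most $3m^2\varepsilon$. Hence the new state is good. By \eqref{line}, $z_i^t=\zeta_{k+1}v_i^0+\cO(\eta)$, so
\[
x_i^{k+1}-o_i=\theta(x_i^k-o_i)+(1-\theta)m\varepsilon(1+\zeta_{k+1}v_i^0)u_i+\cO(\varepsilon\eta).
\]
Taking the inner product with $2v_i^0u_i/\varepsilon$ and summing over $i$ gives the second line of \eqref{rec}.

\smallskip\noindent\emph{Step 4: return to $S$.}
Goodness gives $\|\lambda^k\|\le\varepsilon+C_1\varepsilon/\sigma_1$. By \eqref{res} and the Cauchy--Schwarz inequality, $\|\lambda_\nu-\lambda^k\|\lesssim\varepsilon\sqrt\kappa\lesssim\varepsilon/\sigma_1$. Thus $\|\lambda_\nu\|\lesssim\eta$, and the matrix projected in \eqref{admm} is
\[
Z^t_\nu-(\alpha+\beta n_t)^{-1}\big(F^t(o)/N+\cO(\eta)\big).
\]
By \eqref{geom}, in each column strictly more is subtracted from every nonpermitted entry than from any permitted one.

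Projection onto a simplex adds a common number to all entries and takes positive parts. This number is at most the largest amount subtracted from a permitted entry, because the permitted entries of $Z^t_\nu$ already carry the whole mass of the column. So the nonpermitted entries are strictly negative before positive parts are taken. The projection onto $\Sigma_t$ is therefore supported on permitted entries, and it equals the restricted projection. Finally, $w_{\nu+1}=\frac1m\one+\cO(\varepsilon)$ is positive, so it is also the projection onto $\Delta$. By induction on $\nu$, the two inner loops coincide.
\end{proof}

\begin{theorem}\label{general}
Let $0<\tau<\frac{1+\sqrt5}2$. There is $c$, depending only on $\tau$, with the following property. For every $B$ as in Section \ref{instance} and $0<\varepsilon\le\Theta^{-c}s_1$, there is an open set of starting points, containing one with $\lambda^0=0$, from which Algorithm \ref{alg} on $\mathcal I(B,\varepsilon)$ satisfies
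\[
\limsup_{k,k'\to\infty}\|w^k-w^{k'}\|\ge\frac{\varepsilon}{4\sqrt{N+1}}
\]
whenever $\Theta^cs_2^{-2}\le\kappa_k\le\Theta^{-c}s_1^{-2}$ for all $k$.
\end{theorem}

\begin{proof}
We may assume that such budgets exist. Take
\[
y^0=y^*+\varepsilon v,\qquad x_i^0=o_i+m\varepsilon(1+v_i^0)u_i,\qquad\lambda^0=0.
\]
Each $x_i^0$ lies in the open unit ball, since $|v_i^0|<1$. This state is good, and $(\zeta_0,\gamma_0,\ell_0)=(1,\chi,-\gamma_*)$. By Lemma \ref{step}, the next state is good and $(\zeta_1,\gamma_1,\ell_1)$ lies in the interior of $U$.

Both properties persist for all nearby starting points in the whole space. Indeed, the first outer step is continuous, the strict inequalities of Step 4 keep $y^1$ in $S'$, and the other conditions are open. As $\kappa_0$ has finitely many possible values, one neighborhood serves for all of them.

From $k=1$ on, apply Lemmas \ref{step} and \ref{osc} alternately. The first extends the recursion \eqref{rec} by one step, and the second supplies the bound $|\ell_k|\le\Gamma+3$ that is needed to continue. So \eqref{rec} holds forever, with $h_k\ge\tau\beta\sigma_1^2$. By Lemma \ref{osc}, there are arbitrarily large $k,k'$ with $\zeta_k\ge\frac12$ and $\zeta_{k'}\le-\frac12$. For these, \eqref{line} gives $\|w^k-w^{k'}\|\ge\varepsilon\|v^0\|-\cO(\varepsilon\eta)\ge\varepsilon\|v^0\|/2$.
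\end{proof}

\subsection{Choice of the matrix}

It remains to find matrices with a large gap between $s_1$ and $s_2$. Let $\varpi=1.3247\ldots$ be the real root of $X^3=X+1$, so that $\varpi^2>1.754$.

\begin{lemma}\label{mat}
{\rm(i)} For each $m\ge3$ there is a nonsingular $3$-colorable $B$ of order $m-1$ with $\varpi^{-m}\lesssim s_1\lesssim\varpi^{-m}$ and $s_2\gtrsim1$. For $N=3$, all its blocks have at most four elements.

{\rm(ii)} For each $\delta>0$ there is $K_0$ such that, if $K=\min(N,m)\ge K_0$, then some nonsingular $N$-colorable $B$ of order $m-1$ has $s_1^{-2}\ge K^{(1-\delta)m}$ and $s_2^{-2}\le8K^{\delta m}$.
\end{lemma}

\begin{proof}
Put $q=m-1$.

(i) Let $X$ be the lower shift matrix of order $q$, and let $B={\rm Id}+X+X^5$. Column $j$ has its ones in those of the rows $j,j+1,j+5$ that exist. So coloring the rows modulo $3$ works. For each color at most three columns are left uncovered, and hence all blocks have at most four elements.

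We have $1+X+X^5=(1+X+X^2)(1-X^2+X^3)$. The roots of the first factor have modulus $1$. The second factor has the root $-1/\varpi$ and two conjugate roots of modulus $\sqrt\varpi$. Hence
\[
B=({\rm Id}+\varpi X)\prod_{j=1}^4({\rm Id}-\omega_jX),\qquad|\omega_j|\le1.
\]
The product of the last four factors has operator norm at most $16$, and its inverse has operator norm at most $q^4$. The inverse of ${\rm Id}+\varpi X$ has operator norm between $\varpi^{q-1}$ and $q\varpi^{q-1}$. Also $\|({\rm Id}+\varpi X)z\|\ge(\varpi-1)\|z\|$ whenever $z_q=0$. These facts give the bounds on $s_1$ and $s_2$.

(ii) Let $k=\lfloor K/\log K\rfloor$ and $r=\lfloor q/k\rfloor$. By (P3) there are a nonsingular $\{0,1\}$-matrix $B_0$ of order $k$ and indices $i,j$ such that $\Lambda=|(B_0^{-1})_{ij}|=k^{(1/2+o(1))k}$. Form a block lower bidiagonal matrix with $r$ diagonal blocks $B_0$, in which each subdiagonal block has a single one, at position $(j,i)$. Append an identity block to obtain $B$ of order $q$.

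In every block row, give the rows other than $j$ the same $k-1$ distinct colors. Give row $j$ one of two further colors, according to the parity of the block. The rows of the identity block may have any color. This uses $k+1\le N$ colors.

The $(i,j)$ entry of the $(r,1)$ block of $B^{-1}$ is $\pm\Lambda^r$. Since $rk\ge m-k$, we get $s_1^{-2}\ge\Lambda^{2r}=K^{(1-o(1))m}$ as $K\to\infty$. Each column of $B$ has at most $K$ ones, so its squared singular values sum to at most $Kq$. By the inequality of arithmetic and geometric means,
\[
1\le(\det B)^2\le s_1^2s_2^2\Big(\frac{Kq}{q-2}\Big)^{q-2}\le8K^ms_1^2s_2^2.
\]
This gives the bound on $s_2$.
\end{proof}

Theorem \ref{general} and Lemma \ref{mat} give the main lower bound.

\begin{theorem}\label{lower}
Let $0<\tau<\frac{1+\sqrt5}2$. There is $c$, depending only on $\tau$, such that in each case below there are $N$ distributions in a unit ball, with at most $2m$ points each, on which the weights $w^k$ of Algorithm \ref{alg} fail to converge. The failure occurs from a nonempty open set of starting points and for every schedule in the stated range.
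\begin{itemize}
\item[\rm(i)] $N\ge3$, $m\ge3$, and $\Theta^c\le\kappa_k\le\Theta^{-c}\varpi^{2m}$ for all $k$. For $N=3$ the data can be taken in $\R^8$.
\item[\rm(ii)] $\delta>0$, $K=\min(N,m)\ge K_0(\delta)$, and $\Theta^cK^{\delta m}\le\kappa_k\le\Theta^{-c}K^{(1-\delta)m}$ for all $k$.
\end{itemize}
\end{theorem}

Now fix $\alpha,\beta,\rho>0$ and $\tau\in(0,1]$. Let $\kappa^*(N,m)$ be the least positive integer such that $(y^k,x^k)$ converges whenever all $\kappa_k\ge\kappa^*(N,m)$. Here the instance ranges over all $N$ distributions with at most $2m$ points each, in the unit ball of any dimension, and the starting point is any one allowed in Algorithm \ref{alg}.

\begin{corollary}\label{threshold}
For $N\le2$ we have $\kappa^*(N,m)\le m^{O(1)}$ as $m\to\infty$. For large $m$,
\[
1.754^m\le\kappa^*(3,m)\le3^mm^{O(1)}.
\]
If $\min(N,m)\to\infty$ with $N\le2^m$, then $\kappa^*(N,m)=\min(N,m)^{(1+o(1))m}$.
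\end{corollary}

\begin{proof}
Here $\Theta=O(mN)$. In the last case this means $\Theta^c=K^{o(m)}$, where $K=\min(N,m)$. The upper bounds follow from Theorem \ref{upper}. For the lower bounds, apply Theorem \ref{lower} to the constant budget equal to the largest integer in its range, and let $\delta\to0$ in part (ii).
\end{proof}

\begin{remark}
(a) For fixed parameters, every sufficiently large constant budget $\kappa$ fails on three distributions in $\R^8$ with $m=O(\log\kappa)$. To see this, take the least $m$ for which $\kappa$ is at most the upper end of the range in Theorem \ref{lower}(i). With $\varepsilon$ as large as Theorem \ref{general} allows, the weights then oscillate with amplitude at least $\kappa^{-1/2}/(\log\kappa)^{O(1)}$.

(b) In our examples the primal iterates stay within $\cO(\varepsilon)$ of one point. The lower bounds therefore do not conflict with the good behavior at moderate tolerances reported in \cite{QP}. We make no claim about budgets below the lower ends of the ranges in Theorem \ref{lower}.
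\end{remark}

\section{Conclusions}

For constant parameters, warm starts, data in the unit ball and $\tau\le1$, the convergence theorem for iPAM extends to the two-loop method with a fixed inner budget. Up to polynomial factors, this budget depends only on the number $m$ of free support points and on $\min(N,m)$, which supports the use of the method for barycenters of low cardinality. For three or more distributions, the exponential dependence on $m$ cannot be removed. The exact base of the exponential for fixed $N$, the upper bound for $\tau>1$, and the effect of an adaptive penalty are not settled here.

\end{document}
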